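\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asser}{Assertion}[section]

\begin{document}

\title{{\bf\Large The Fighter Problem: How Far Can Monotonicity\\ in the Number of Missiles Fail?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fighter carrying a limited number of missiles meets enemy planes at the times of a Poisson process and wishes to destroy as many as possible. Firing $j$ missiles destroys an enemy with probability $a(j)$, where $a(0)=0$ and the increments $\Delta(j)=a(j)-a(j-1)$ are positive and strictly decreasing. After a miss the fighter survives with probability $u$. Let $K(n,t)$ be the least optimal number to fire with $n$ missiles and time $t$ left. Property [B], that $K(n,t)$ is non-decreasing in $n$, is known to hold for $u=1$ and can fail for $u<1$. We prove two substitutes for it, valid for all $0\le u\le 1$, all $t$ and all $1\le n\le m$. The first is $\Delta(K(m,t)+1)<M\Delta(K(n,t))$, where $M=(1+\sqrt{5-4u})/2$. For $u=1$ this is exactly [B], and for $u=0$ the constant, the golden ratio, is best possible. When $a(j)=1-q^j$ with $0<q\le(\sqrt5-1)/2$, it follows that [B] never fails by more than one missile. The second is $K(n,t)\le 2K(m,t)-1$. For each $u<1$, every decrease that this bound permits occurs for suitable $\{a(j)\}$, $n$ and $t$, with $m=n+1$. Finally, for each fixed $\{a(j)\}$, the values of $u$ for which [B] itself holds form a nowhere dense set.
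\end{abstract}

\section{Introduction}

In the \textit{Fighter} model an aircraft flies for a fixed length of time with a finite stock of missiles. Enemy planes arrive in a Poisson process, whose rate we normalize to one. If $j$ missiles are fired at an enemy, it is destroyed with probability $a(j)$. We assume that $a(0)=0$ and that the increments
\[
\Delta(j)=a(j)-a(j-1),\qquad j=1,2,\dots,
\]
are positive and strictly decreasing. The standard example is $a(j)=1-q^j$, $0<q<1$, which describes missiles that hit independently. An enemy that is not destroyed fires back, and the fighter survives this with probability $u$. The cases $u=1$ and $u=0$ are called the \textit{Invincible} and the \textit{Frail} Fighter. The aim is to maximize the expected number of enemies destroyed.

Let $K(n,t)$ be the least optimal number of missiles to fire at an enemy met in \textit{state} $(n,t)$, that is, with $n$ missiles and flying time $t$ left. Work on the problem has centered on three properties:
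\begin{description}
\item[{[A]}] $K(n,t)\le K(n,s)$ whenever $s\le t$.
\item[{[B]}] $K(n,t)\le K(m,t)$ whenever $n\le m$.
\item[{[C]}] $n-K(n,t)\le m-K(m,t)$ whenever $n\le m$.
\end{description}

These questions go back to \citet{Klinger68} and \citet{Samuel70}, who studied the \textit{Bomber} problem, in which the aim is to survive. For the Fighter, \citet{BSC11} prove [C] for all $u$, [A] for $u=0$ and $u=1$, and [B] for $u=1$. Continuous ammunition is treated by \citet{BGRS10}. The Invincible Fighter is a version of the investment problem of \citet{Derman75}; see the survey of \citet{Weber13}. Offline versions are studied by \citet{Krieger13}.

For $u<1$, [B] is false in general. With $u=0$ and an infinite horizon this was found by \citet{Weber85} for discrete ammunition and by \citet{Shepp91} for continuous ammunition. With a finite horizon, \citet{BSC11} show that $K(4,t)=3$ and $K(5,t)=2$ when $u=0$, $q=1/2$ and $t$ is large, and they note that the failure persists for small $u$. \citet{Kamihigashi17} gives counterexamples for the Bomber in discrete time. We know of no earlier general bound on the size of such a failure.

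Here we show that the following two properties hold for every $0\le u\le1$ and $t\ge0$, whenever $1\le n\le m$:
\begin{description}
\item[{[B1]}] $\Delta(K(m,t)+1)<M\,\Delta(K(n,t))$, where $M=(1+\sqrt{5-4u})/2$.
\item[{[B2]}] $K(n,t)\le 2K(m,t)-1$.
\end{description}
For $u=1$ we have $M=1$, and [B1] is equivalent to [B]. Thus [B1] extends Theorem~4.2 of \citet{BSC11} from the Invincible to the general Fighter. It says that a larger stock can lower $K$ only across a range on which $\{a(j)\}$ is close to linear. For $a(j)=1-q^j$ it bounds $K(n,t)-K(m,t)$ uniformly in $n$, $m$, $t$ and $u$, and the bound is one missile if $q\le(\sqrt5-1)/2=0.618\ldots$. Property [B2] supplies the lower bound that goes with [C]. Together they give
\[
\tfrac12\,[K(n,t)+1]\le K(n+1,t)\le K(n,t)+1,
\]
and the example $K(4,t)=3$, $K(5,t)=2$ is a case of equality on the left.

Notation is set up in Section~\ref{sec:model}. We prove [B1] in Section~\ref{sec:B1} and [B2] in Section~\ref{sec:B2}. In Section~\ref{sec:sharp} we show that, over all sequences $\{a(j)\}$ and all states, [B2] is sharp for every $u<1$ and the constant $M$ is sharp for $u=0$. For $0<u<1$ we do not determine the best constant in [B1], but we show that it lies between $1+(1-u)/2$ and $M\le 1+(1-u)$. In Section~\ref{sec:dense} we show that no choice of $\{a(j)\}$ makes [B] itself true on an interval of values of $u$.

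\section{The Model}\label{sec:model}

Put $v=1-u$. The probability of surviving an encounter at which $j$ missiles are fired is $c(j)=u+va(j)$. Let $N(n,t)$ be the optimal expected number of enemies destroyed from state $(n,t)$ when an enemy is present, and let $N^*(n,t)$ be the same quantity when none is present. As in \citet{BSC11}, $N(0,t)=0$ and
\begin{align}
N^*(n,t)&=EN(n,t-X),\label{Nstar}\\
N_n(j,t)&=a(j)+c(j)N^*(n-j,t),\qquad N(n,t)=\max_{1\le j\le n}N_n(j,t),\label{DP}
\end{align}
where $X$ is exponential with mean one and $N(n,t)=0$ for $t<0$. We call $j$ \textit{optimal} in state $(n,t)$ if it attains the maximum in \eqref{DP}. The least optimal $j$ is $K(n,t)$, and we set $K(0,t)=0$. The only earlier result we use is Theorem~3.1 of \citet{BSC11}, which states that [C] holds for all $0\le u\le1$. It extends trivially to $n=0$.

By induction, $N(n,t)$ and $N^*(n,t)$ are at most $n$, continuous in $t\ge0$, and non-decreasing in both variables. Hence
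\begin{equation}\label{pN}
N^*(n,t)\le p(t)N(n,t),\qquad\mbox{where } p(t)=P(X\le t)=1-e^{-t}.
\end{equation}
As $t\to\infty$, $N(n,t)$ and $N^*(n,t)$ have a common limit, which satisfies \eqref{DP}. We refer to this as the case $t=\infty$, and then omit $t$ from the notation.

Define
\begin{align*}
D(n,t)&=N(n,t)-N(n-1,t), & V(n,t)&=1+vN(n,t),\\
D^*(n,t)&=N^*(n,t)-N^*(n-1,t), & F(n,t)&=1+vN^*(n,t).
\end{align*}
By \eqref{DP}, for $2\le j\le n$,
\begin{equation}\label{step}
N_n(j,t)-N_n(j-1,t)=\Delta(j)F(n-j,t)-c(j-1)D^*(n-j+1,t).
\end{equation}
Also $1+vN_n(j,t)=v+c(j)F(n-j,t)$, so for $n\ge1$,
\begin{equation}\label{mult}
V(n,t)=v+G(n,t),\qquad\mbox{where } G(n,t)=\max_{1\le j\le n}c(j)F(n-j,t).
\end{equation}
When $u<1$, the optimal $j$ are exactly the maximizers in \eqref{mult}. We shall use the ratios
\[
\gamma_j=\frac{c(j)}{c(j-1)}\quad(j\ge2),\qquad \rho(n,t)=\frac{F(n,t)}{F(n-1,t)}\quad(n\ge1).
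\]
By concavity, $\gamma_j$ is non-increasing in $j$.

\begin{lem}\label{lem:env}
Let $j$ be optimal in state $(n,t)$, where $n\ge1$ and $0\le t\le\infty$. Then
\begin{align}
D(n,t)&\le\Delta(j)F(n-j,t), & D(n+1,t)&\ge\Delta(j+1)F(n-j,t),\label{now}\\
D(n,t)&\le c(j)D^*(n-j,t), & D(n+1,t)&\ge c(j)D^*(n-j+1,t),\label{later}
\end{align}
where the first inequality in \eqref{later} requires $j<n$. The second inequality in \eqref{now} also holds for $n=j=0$.
\end{lem}

\begin{proof}
For \eqref{now}, use $N(n-1,t)\ge N_{n-1}(j-1,t)$ and $N(n+1,t)\ge N_{n+1}(j+1,t)$. When $j=1$ the former is to be read as $N(n-1,t)\ge uN^*(n-1,t)$, which follows from \eqref{pN}. For \eqref{later}, use $N(n\pm1,t)\ge N_{n\pm1}(j,t)$. The last statement holds because $D(1,t)=a(1)$.
\end{proof}

In particular, $D(n,t)\ge\Delta(n)>0$ for all $t\ge0$.

\section{Proof of [B1] for the General Fighter}\label{sec:B1}

The known proof of [B] for the Invincible Fighter rests on the concavity of $N(n,t)$ in $n$. We show that for general $u$, concavity holds up to a factor that does not grow with the number of missiles. The constant $M$ of [B1] is the root $M\ge1$ of $M=1+v/M$. We work with the possibly smaller quantity
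\[
\mu(t)=\min\{M,\;1+vp(t)\}.
\]

\begin{lem}\label{lem:gold}
If $0<c\le1$ and $\varphi\ge1$, then $\min\{\varphi/c,\;c+v/\varphi\}\le M$.
\end{lem}

\begin{proof}
If $\varphi\ge M$, then $c+v/\varphi\le1+v/M=M$. Suppose that $1\le\varphi<M$ and $\varphi/c>M$. Then $c+v/\varphi<\varphi/M+v/\varphi$. The right side is convex in $\varphi$. Its value at $\varphi=M$ is $M$, and its value at $\varphi=1$ is $M-(1-v)(1-1/M)\le M$.
\end{proof}

\begin{thm}\label{thm:conc}
For all $0\le u\le1$, $1\le n\le m$ and $0\le s\le t\le\infty$,
\[
D(m,s)\le\mu(t)D(n,t)\qquad\mbox{and}\qquad D^*(m,s)\le\mu(t)D^*(n,t).
\]
\end{thm}

\begin{proof}
It is enough to treat finite $t$. Let $\theta(n,t)=\min\{\mu(t),F(n-1,t)\}$, which is at least one and is non-decreasing in both variables. We prove by induction on $m$ that
\begin{equation}\label{ind}
D(m,s)\le\theta(n,t)D(n,t)\qquad\mbox{for all $1\le n\le m$ and $0\le s\le t$.}
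\end{equation}
Applying \eqref{ind} at the times $s-X$ and $t-X$ and taking expectations gives, for the same $m$,
\begin{equation}\label{indstar}
D^*(m,s)\le\theta(n,t)D^*(n,t),
\end{equation}
so the theorem will follow.

For $m=1$, \eqref{ind} holds since $D(1,\cdot)=a(1)$. Let $m\ge2$ and assume \eqref{ind}, and hence \eqref{indstar}, for all smaller values of $m$. Put
\[
k=K(m,s),\qquad x=m-k,\qquad l=K(n-1,t),\qquad r=n-1-l.
\]

\textit{Case 1: $x\ge n$.} By \eqref{later}, $D(m,s)\le ED(x,s-X)$. By the induction hypothesis, $D(x,s-X)\le\theta(n,t)D(n,t)$ for every value of $X$.

\textit{Case 2: $k\le l$.} Here $l\ge1$ and $x\ge r+1$. By \eqref{later} and \eqref{indstar},
\[
D(m,s)\le c(k)D^*(x,s)\le c(l)\,\theta(r+1,t)D^*(r+1,t)\le\theta(n,t)D(n,t).
\]

\textit{Case 3: $x\le n-1$ and $k>l$.} Write $R=D(m,s)/D(n,t)$ and $\varphi=F(r,t)$. By \eqref{now},
\[
R\le\frac{\Delta(k)F(x,s)}{\Delta(l+1)F(r,t)}\le\frac{F(x,t)}{\varphi}.
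\]
If $x\le r$, then $R\le1$ and we are done. So let $r<x\le n-1$, which forces $l\ge1$. Then
\begin{equation}\label{R}
R\le F(n-1,t)/\varphi\le F(n-1,t),
\end{equation}
and it remains to prove $R\le\mu(t)$. Since $N(n-1,t)\le1+N^*(r,t)$, \eqref{pN} gives $F(n-1,t)\le\varphi+vp(t)$. Hence $R\le1+vp(t)$ by \eqref{R}. Next, $F(n-1,t)\le V(n-1,t)=v+c(l)\varphi$, so \eqref{R} also gives
\[
R\le c(l)+v/\varphi.
\]
Finally, $\theta(r+1,t)\le\varphi$, so by \eqref{later} and \eqref{indstar},
\[
D(m,s)\le D^*(x,s)\le\varphi D^*(r+1,t)\le\frac{\varphi}{c(l)}D(n,t).
\]
Thus $R\le\varphi/c(l)$ as well, and Lemma~\ref{lem:gold} yields $R\le M$.
\end{proof}

\begin{thm}\label{thm:B1}
[B1] holds for all $0\le u\le1$. More precisely, if $1\le n\le m$, $l$ is optimal in state $(n,t)$ and $k$ is optimal in state $(m,t)$, then
\begin{equation}\label{B1}
\Delta(k+1)\le\mu(t)\Delta(l),
\end{equation}
and the inequality is strict when $l=K(n,t)$.
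\end{thm}

\begin{proof}
If $k\ge l$, then $\Delta(k+1)<\Delta(l)$. Let $k<l$, so that $k+1\le m$, $l\ge2$ and $m-k\ge n-l+1$. In state $(m,t)$ the choice $k$ is at least as good as $k+1$, and in state $(n,t)$ the choice $l$ is at least as good as $l-1$. By \eqref{step} and Theorem~\ref{thm:conc},
\begin{align*}
\Delta(k+1)F(m-k-1,t)&\le c(k)D^*(m-k,t)\\
&\le\mu(t)\,c(l-1)D^*(n-l+1,t)\\
&\le\mu(t)\Delta(l)F(n-l,t).
\end{align*}
The last inequality is strict when $l$ is the least optimal choice. Since $F(n-l,t)\le F(m-k-1,t)$, the result follows.
\end{proof}

\begin{cor}\label{cor:geom}
Let $a(j)=1-q^j$ and $1\le n\le m$. Then
\[
K(n,t)-K(m,t)<1+\frac{\log\mu(t)}{\log(1/q)}.
\]
In particular, $K(m,t)\ge K(n,t)-1$ if $q\le(\sqrt5-1)/2$, and also if $(1-u)(1-e^{-t})\le(1-q)/q$.
\end{cor}

\begin{proof}
Insert $\Delta(j)=(1-q)q^{j-1}$ in the strict form of \eqref{B1}. Each of the two conditions implies $\mu(t)\le1/q$.
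\end{proof}

\citet[Theorem~4.3]{BSC11} show that for the Invincible Fighter, $K(n,t)$ skips no values as $t$ varies. The next result extends this conclusion. Its hypothesis is automatic for $u=1$, and it holds for all $u$ and $t$ when $a(j)=1-q^j$ with $q<(\sqrt5-1)/2$.

\begin{cor}
If $\Delta(j)>\mu(t)\Delta(j+1)$ for all $j\ge1$, then $K(n,s)$ takes every integer value from $K(n,t)$ to $n$ as $s$ ranges over $[0,t]$.
\end{cor}

\begin{proof}
We have $K(n,0)=n$. Suppose that a value $j$ with $K(n,t)<j<n$ is omitted. The sets $\{s:K(n,s)<j\}$ and $\{s:K(n,s)>j\}$ are then non-empty and cover $[0,t]$, so their closures share a point $s$. By continuity, some $k<j$ and some $l>j$ are both optimal in state $(n,s)$. Now \eqref{B1} with $m=n$ gives $\Delta(j)\le\Delta(k+1)\le\mu(s)\Delta(l)\le\mu(t)\Delta(j+1)$, a contradiction.
\end{proof}

\noindent{\bf Remark.} The exponential law of $X$ plays no part in Theorems~\ref{thm:conc} and~\ref{thm:B1}. They hold, with the same proofs and with $p(t)=P(X\le t)$, when the enemies arrive in an arbitrary renewal process with interarrival time $X>0$.

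\section{Proof of [B2] for the General Fighter}\label{sec:B2}

For $u=1$, [B2] follows from Theorem~\ref{thm:B1}, so in this section $u<1$. We need an auxiliary fact about total positivity. The induction follows the pattern of \citet{Samuel70} and of \citet[Section~5]{BSC11}. The step in which a constant is added is modeled on \citet[Lemma~3.5]{BGRS10}.

\begin{lem}\label{lem:TP}
For $n\ge1$, both $V(n,t)/V(n-1,t)$ and $\rho(n,t)$ are non-decreasing in $t$, and
\begin{equation}\label{rhoV}
\rho(n,t)\le V(n,t)/V(n-1,t).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{Nstar},
\begin{equation}\label{Fint}
F(n,t)=e^{-t}+\int_0^te^{-(t-s)}V(n,s)\,ds.
\end{equation}
Thus $F(n,\cdot)$ is continuously differentiable, with logarithmic derivative
\[
\psi(n,t)=V(n,t)/F(n,t)-1\ge0.
\]
Suppose that, for a given $n$, $V(n,\cdot)/V(n-1,\cdot)$ is non-decreasing, and let $\xi\ge1$ be its value at $t$. Then $V(n,s)\le\xi V(n-1,s)$ for $s\le t$, and \eqref{Fint} gives $F(n,t)\le\xi F(n-1,t)$. This is \eqref{rhoV}. It can be rewritten as
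\begin{equation}\label{psi}
\psi(n,t)\ge\psi(n-1,t),
\end{equation}
so $\rho(n,\cdot)$ is non-decreasing.

It remains to treat $V(n,\cdot)/V(n-1,\cdot)$. For $n=1$ it is constant. Let $n\ge2$ and assume the lemma, and hence \eqref{psi}, for $1,\dots,n-1$. For $i=n-1$ and $i=n$ the function $\log G(i,\cdot)$ is locally Lipschitz. Fix $t>0$ at which both are differentiable, and let $j=K(i,t)$. We have $G(i,s)\ge c(j)F(i-j,s)$ for all $s$, with equality at $s=t$, so the two sides have equal derivatives at $t$. By \eqref{mult},
\[
\frac{d}{dt}\log V(i,t)=\frac{G(i,t)}{v+G(i,t)}\;\psi(i-K(i,t),t).
\]
The first factor is at least as large for $i=n$ as for $i=n-1$. So is the second, by [C] and the induction hypothesis. Hence $\log[V(n,t)/V(n-1,t)]$ is locally Lipschitz with a non-negative derivative almost everywhere, and is therefore non-decreasing.
\end{proof}

The next lemma says that [B] does hold when a stock is compared with what is left of it after firing.

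\begin{lem}\label{lem:chain}
For all $n\ge1$ and $t\ge0$, $K(n-K(n,t),t)\le K(n,t)$.
\end{lem}

\begin{proof}
Let $k=K(n,t)$, $x=n-k$ and $l=K(x,t)$, and suppose that $l>k$. Then $x\ge l\ge2$. In state $(n,t)$ the choice $k$ is at least as good as $k+1$, so \eqref{mult} gives $\rho(x,t)\ge\gamma_{k+1}$. On the other hand,
\[
G(x,t)=\gamma_l\,c(l-1)F(x-l,t)\le\gamma_{k+1}G(x-1,t).
\]
Since $v>0$ and $\gamma_{k+1}>1$, it follows that $V(x,t)<\gamma_{k+1}V(x-1,t)$. By \eqref{rhoV}, $\rho(x,t)<\gamma_{k+1}$, a contradiction.
\end{proof}

\begin{thm}\label{thm:B2}
[B2] holds for all $0\le u\le1$.
\end{thm}

\begin{proof}
We may assume $u<1$ and $n<m$. Let $k=K(m,t)$. Put $x_0=m$ and $x_{i+1}=x_i-K(x_i,t)$, stopping when $0$ is reached. By Lemma~\ref{lem:chain}, $K(x_i,t)\le k$ for every $i$. Choose $i$ with $x_{i+1}\le n<x_i$. Then $n-x_{i+1}\le k-1$, and [C] gives
\[
K(n,t)\le K(x_{i+1},t)+n-x_{i+1}\le2k-1.\qedhere
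\]
\end{proof}

\section{Extremal Counterexamples to [B]}\label{sec:sharp}

Fix $u<1$. We construct examples for $t=\infty$ using \textit{weak} sequences, by which we mean non-decreasing concave sequences of probabilities with $a(0)=0<a(1)$. Formulas \eqref{step} and \eqref{mult} and Lemma~\ref{lem:env} remain valid for them. By that lemma, if $j$ is optimal for $n$ then $D(n)\le D(n-j)$ when $j<n$, and $D(n)\le\Delta(n)$ when $j=n$. Hence
\begin{equation}\label{Da1}
D(n)\le a(1)\qquad\mbox{for all }n\ge1.
\end{equation}

Such examples carry over to the original model. If $\{a(j)\}$ is weak, then $(1-\delta)a(j)+\delta(1-2^{-j})$ is strictly increasing and strictly concave for $0<\delta<1$. Each $N_n(j)$ is continuous in $\delta$ and is the limit of $N_n(j,t)$. So, for any finite set of stocks, choices that are not optimal for the weak sequence at $t=\infty$ remain non-optimal for small $\delta>0$ and all sufficiently large $t$. We refer to this step as \textit{perturbation}.

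Both examples start from a sequence with two slopes. Let $r\ge1$ and $k\ge2r$ be integers. Let $a_0(0)=0$, and let the increment $a_0(j)-a_0(j-1)$ be $\alpha>0$ for $j\le r$, $\alpha'>0$ for $r<j\le k$, and $0$ for $j>k$. The subscript $0$ marks quantities computed from $a_0$. We require
\begin{equation}\label{base}
\alpha'=c_0(k-r)\,\alpha\qquad\mbox{and}\qquad b:=c_0(k)<1.
\end{equation}
Then $\alpha'<\alpha$ and $a_0(k)<1$, so $a_0$ is weak. Put $f(z)=1+v\alpha z$ and
\[
d_h=\alpha'\quad(1\le h\le k-2r),\qquad d_{k-2r+y}=\alpha'f(\lfloor y/2\rfloor)\quad(1\le y\le2r).
\]
Thus $\alpha'=d_1\le\dots\le d_k=\alpha'f(r)$.

\begin{lem}\label{lem:base}
Under \eqref{base}, $D_0(x)=\alpha$ for $1\le x\le r$, and
\[
D_0(r+ik+h)=b^id_h\qquad\mbox{for $i\ge0$ and $1\le h\le k$.}
\]
In particular, $F_0(x)$ increases to a finite limit $\Phi$.
\end{lem}

\begin{proof}
Consider the rule that, with $n$ missiles, fires
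\[
j(n)=\begin{cases} n, & n\le k-r,\\ k-r+\lceil y/2\rceil, & n=k-r+y,\ \ 0\le y\le2r,\\ k, & n\ge k+r.\end{cases}
\]
Define $F(0)=1$ and $F(n)=v+c_0(j(n))F(n-j(n))$. In this proof $\rho$ and $\gamma$ are formed from this $F$ and from $c_0$. For $0\le z\le r$ we have $F(z)=f(z)$ and, by \eqref{base}, $c_0(k-r+z)=c_0(k-r)f(z)$. Hence
\[
F(k-r+y)=v+c_0(k-r)f(\lceil y/2\rceil)f(\lfloor y/2\rfloor),\qquad0\le y\le2r.
\]
Also $F(n)=1+va_0(n)$ for $n\le k-r$, and $F(n)=v+bF(n-k)$ for $n\ge k+r$. Taking differences shows that the increments of $F/v$ are the numbers stated for $D_0$. It therefore suffices to show that $j(n)$ maximizes $c_0(j)F(n-j)$, for then $F=F_0$ by \eqref{mult}.

For $1\le z\le r$ we have $\rho(z)=\gamma_{k-r+z}$. For $x>r$,
\[
0<\rho(x)-1\le\frac{v\alpha'f(r)}{F(r)}=v\alpha'<\gamma_k-1,
\]
and $\gamma_j=1$ for $j>k$. Thus, when the lists $\gamma_2,\gamma_3,\dots$ and $\rho(1),\rho(2),\dots$ are pooled, their largest terms in non-increasing order are
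\[
\gamma_2,\dots,\gamma_{k-r},\quad\gamma_{k-r+1},\,\rho(1),\quad\dots,\quad\gamma_k,\,\rho(r).
\]
Now $c_0(j)F(n-j)/c_0(1)=\gamma_2\cdots\gamma_j\,\rho(1)\cdots\rho(n-j)$ is a product of $n-1$ terms of the pooled list. For $n\le k+r$ the choice $j(n)$ uses the $n-1$ largest. For $n>k+r$, replacing $j$ by $j+1$ multiplies the product by $\gamma_{j+1}/\rho(n-j)$. This exceeds one for $j<k$ and is less than one for $j\ge k$, so the maximum is at $j=k$.
\end{proof}

So $N_0$ is convex, and not linear, on each block $[r+ik,\,r+(i+1)k]$. We now give $a_0$ a few very small increments beyond $k$. They are chosen to be worth using early in a distant block, but not late in it.

\begin{asser}\label{as:B2}
Let $0\le u<1$ and let $k<l\le2k-1$ be positive integers. There exist a strictly increasing, strictly concave $\{a(j)\}$ and an $n$ such that $K(n,t)=l$ and $K(n+1,t)=k$ for all sufficiently large $t$.
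\end{asser}

\begin{proof}
Here $k\ge2$. Take $r=1$ and $\alpha'=\alpha(u+v\alpha)/[1-v(k-2)\alpha]$, which solves the equation in \eqref{base}. As $\alpha\to0$ we have $b\to u$ and $f(1)\to1$, so we can fix a small $\alpha$ with $bf(1)<1$. Note that $d_1=\dots=d_{k-1}=\alpha'$ and $d_k=\alpha'(1+v\alpha)$. Let $h=l-k$ and fix $\tau$ with
\[
1<\tau<1+v\alpha/h.
\]
Then $\tau b<1$. For a large integer $i$ put
\[
\sigma=\tau b^{i+1}\alpha'/\Phi,\qquad x^*=1+(i+1)k,\qquad n=x^*+k-1.
\]
Let $a(j)=a_0(j)$ for $j\le k$, let $\Delta(j)=\sigma$ for $k<j\le l$, and let $\Delta(j)=0$ for $j>l$. This sequence is weak when $i$ is large.

First, $N(x)=N_0(x)$ for $x\le x^*$. Indeed, assume this for stocks below $x$, and let $k<j\le x$. Then $x-j+1\le1+ik$, so $D(x-j+1)\ge b^{i-1}\alpha'$ by Lemma~\ref{lem:base}. By \eqref{step},
\[
N_x(j)-N_x(j-1)\le\sigma\Phi-b^i\alpha'<0.
\]
Thus only choices $j\le k$ can be optimal, and $N(x)=N_0(x)$.

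Now let $x$ be $n$ or $n+1$. For $2\le j\le k$ we have $F(x-j)>1$, so \eqref{step} and \eqref{Da1} give
\[
N_x(j)-N_x(j-1)>\alpha'-c_0(k-1)\alpha=0.
\]
For $j>l$ the same difference equals $-c(j-1)D_0(x-j+1)<0$. Hence every optimal $j$ lies in $[k,l]$. For $1\le y\le h$, \eqref{step} gives
\begin{align*}
N_n(k+y)-N_n(k+y-1)&=\sigma F_0(x^*-y-1)-c(k+y-1)\,b^id_{k-y},\\
N_{n+1}(k+y)-N_{n+1}(k+y-1)&=\sigma F_0(x^*-y)-c(k+y-1)\,b^id_{k-y+1},
\end{align*}
where we have used $h\le k-1$. As $i\to\infty$, the values of $F_0$ here tend to $\Phi$ and $c(k+y-1)\to b$. Summing, we obtain
\[
\frac{N_n(k+y)-N_n(k)}{b^{i+1}\alpha'}\to y(\tau-1),\qquad
\frac{N_{n+1}(k+y)-N_{n+1}(k)}{b^{i+1}\alpha'}\to y(\tau-1)-v\alpha.
\]
The first limit is positive and strictly increasing in $y$, and the second is negative for $1\le y\le h$. For large $i$, therefore, $l$ is the only optimal choice for $n$ and $k$ is the only optimal choice for $n+1$. Perturbation completes the proof.
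\end{proof}

Let $L=(v+\sqrt{v^2+4})/2$, the positive root of $L(L-v)=1$. Then $L\ge1+v/2$, and for the Frail Fighter $L=M=(1+\sqrt5)/2$.

\begin{asser}\label{as:B1}
Let $0\le u<1$ and $1\le\xi<L$. There exist a strictly increasing, strictly concave $\{a(j)\}$ and $n<m$ such that
\[
\Delta(K(m,t)+1)>\xi\,\Delta(K(n,t))
\]
for all sufficiently large $t$. In particular, for $u=0$ the constant in [B1] cannot be lowered.
\end{asser}

\begin{proof}
Fix $\beta$ with $\xi<\beta<L$, and fix $\varepsilon>0$ with $\beta-3\varepsilon>\xi(1+3\varepsilon)$. Since $\beta<2$, we have $\varepsilon<1/6$. Take $k=2r$, $\alpha=(\beta-1)/(vr)$ and $\alpha'=(\beta-v)\alpha$. Then $f(r)=\beta$, $c_0(r)=\beta-v$ and $b=\beta(\beta-v)<1$, so \eqref{base} holds. As $b$ does not depend on $r$, we can fix $r$ so large that $w=\lfloor\varepsilon r\rfloor$ satisfies $w\varepsilon\ge6/(1-b)$. By the definition of $d_h$,
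\begin{equation}\label{ends}
d_h\le(1+\varepsilon)\alpha'\quad(h\le w),\qquad d_h\ge(\beta-\varepsilon)\alpha'\quad(h>k-w).
\end{equation}
For a large integer $i$ put $\eta=b^i\alpha'$. Let $a(j)=a_0(j)$ for $j\le k$, and let
\[
\Delta(k+1)=\frac{(\beta-3\varepsilon)\eta}{\Phi},\qquad\Delta(k+2)=\frac{(1+3\varepsilon)\eta}{\Phi},\qquad\Delta(j)=0\quad(j>k+2).
\]
For large $i$ this sequence is weak, and $c(j)\le(1+b)/2$ for all $j$.

We claim that
\begin{equation}\label{close}
0\le N(x)-N_0(x)\le Z:=6\eta/(1-b)\qquad\mbox{for all }x.
\end{equation}
Assume this for stocks below $x$. Changing $a_0$ to $a$ raises $N_x(j)$ by
\[
[a(j)-a_0(j)]F_0(x-j)+c(j)[N(x-j)-N_0(x-j)].
\]
This lies between $0$ and $3\eta+(1+b)Z/2=Z$, which proves \eqref{close}.

By \eqref{close}, the averages of $D$ and $D_0$ over any $w$ consecutive integers differ by at most $Z/w\le\varepsilon\eta$. Apply this to the first $w$ and to the last $w$ of the integers $r+ik+1,\dots,r+ik+k$. By Lemma~\ref{lem:base} and \eqref{ends}, there are $n+1$ among the former and $m$ among the latter such that
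\[
D(n+1)\le(1+2\varepsilon)\eta,\qquad D(m)\ge(\beta-2\varepsilon)\eta.
\]
Clearly $n<m$. Now let $i\to\infty$. If some $j\le k+1$ were optimal for $n$, then \eqref{now} would give
\[
D(n+1)\ge\Delta(k+2)F_0(n-k-1)=(1+3\varepsilon+o(1))\eta.
\]
If some $j\ge k+1$ were optimal for $m$, it would give
\[
D(m)\le\Delta(k+1)(\Phi+Z)=(\beta-3\varepsilon+o(1))\eta.
\]
Both are impossible for large $i$. After perturbation we thus have $K(n,t)\ge k+2$ and $K(m,t)\le k$ for all large $t$, and the strict inequality $\Delta(k+1)>\xi\Delta(k+2)$ persists. The assertion follows by concavity.
\end{proof}

\section{Counterexamples to [B] for Every $\{a(j)\}$}\label{sec:dense}

The sequences of Section~\ref{sec:sharp} were built for the purpose. We now fix an arbitrary strictly increasing, strictly concave $\{a(j)\}$ and let $u$ vary in $(0,1)$. Unless $t$ is displayed, $t=\infty$. Each $N_n(j)$ and $F(n)$ is continuous in $u$.

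Call $r$ a \textit{remainder} for $u$ if some $j\ge1$ is optimal for the stock $r+j$. Only finitely many $j$ need be considered. Indeed, if $j\ge2$ is optimal in state $(r+j,t)$, where $r\ge0$ and $1\le t\le\infty$, then \eqref{step} gives
\[
(1+r)\Delta(j)\ge c(j-1)D^*(r+1,t)\ge a(1)(1-e^{-1})\Delta(r+1).
\]
Since $\Delta(j)\to0$, there is a finite $J(r)$, independent of $u$ and of $t\ge1$, such that
\begin{equation}\label{J}
j\le J(r)\qquad\mbox{whenever $j$ is optimal in state $(r+j,t)$.}
\end{equation}

An \textit{optimal chain} for $u$ is an infinite sequence of integers $1\le x_0<x_1<\cdots$ such that $j_i=x_i-x_{i-1}$ is optimal for $x_i$ for every $i\ge1$.

\begin{lem}\label{lem:nochain}
No sequence is an optimal chain for two different values of $u$ in $(0,1)$.
\end{lem}

\begin{proof}
Consider an optimal chain for one value of $u$, and put $P_i=c(j_1)\cdots c(j_i)$. By \eqref{later},
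\begin{equation}\label{PD}
D(x_i)\le P_iD(x_0),\qquad D(x_i+1)\ge P_iD(x_0+1).
\end{equation}

The $j_i$ are unbounded. For if $j_i\le J$ for all $i$, then $D(x_i)\le c(J)^iD(x_0)\to0$, whereas comparing $j_{i+1}$ with $j_{i+1}+1$ in \eqref{step} gives $D(x_i)\ge\Delta(J+1)$. Next, Theorem~\ref{thm:conc} gives
\[
j_iD(x_i+1)\le M[N(x_i)-N(x_{i-1})]\le M.
\]
By \eqref{PD}, $j_iP_i$ is bounded, so the decreasing sequence $P_i$ tends to zero. Consequently
\begin{equation}\label{div}
\sum_{i\ge1}[1-a(j_i)]=\infty.
\end{equation}

By \eqref{mult}, $F(x_i)=v+c(j_i)F(x_{i-1})$. Thus $F(x_i)\le2F(x_{i-1})$, and
\begin{equation}\label{W}
W_i:=\frac{F(x_i)}{P_i}=F(x_0)+v\sum_{h=1}^i\frac1{P_h}.
\end{equation}
Let $i\ge1$ be one of the infinitely many indices with $j_{i+1}>j_i$. Comparing $j_{i+1}$ with $j_{i+1}-1$ in \eqref{step}, and using \eqref{PD},
\[
\Delta(j_{i+1})F(x_i)\ge c(1)D(x_i+1)\ge c(1)P_iD(x_0+1).
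\]
By \eqref{now}, Theorem~\ref{thm:conc} and \eqref{PD},
\[
\Delta(j_{i+1})F(x_i)\le2\Delta(j_i+1)F(x_{i-1})\le2D(x_i+1)\le2MP_iD(x_0).
\]
So along these indices $\Delta(j_{i+1})W_i$ is bounded away from $0$ and $\infty$.

Suppose now that the chain is optimal for both $u_1$ and $u_2>u_1$. By what was just shown, $W_i(u_2)/W_i(u_1)$ does not tend to zero. But
\[
\frac{P_i(u_1)}{P_i(u_2)}\le\prod_{h=1}^i\bigl\{1-(u_2-u_1)[1-a(j_h)]\bigr\}\to0
\]
by \eqref{div}. The sums in \eqref{W} diverge, and their terms for $u_2$ are of smaller order than those for $u_1$. Hence $W_i(u_2)/W_i(u_1)\to0$, a contradiction.
\end{proof}

Call an integer $r\ge2$ \textit{bent} if $F(r-1)F(r+1)>F(r)^2$, that is, if $\rho(r)<\rho(r+1)$.

\begin{lem}\label{lem:bent}
Fix $0<u<1$.
\begin{description}
\item[(a)] If two different choices are optimal for $n$, then $n$ is bent.
\item[(b)] If $r$ is bent and $j$ is optimal for $r+j$, then $r+j$ is bent.
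\item[(c)] If $r$ is bent, there is at most one $j$ that is optimal for $r+j$.
\end{description}
\end{lem}

\begin{proof}
We first note that $n\ge2$ is bent whenever
\begin{equation}\label{Gconv}
G(n-1)G(n+1)\ge G(n)^2.
\end{equation}
Indeed, as $G(n-1)<G(n+1)$, \eqref{Gconv} implies $G(n-1)+G(n+1)>2G(n)$. Since $v>0$, it follows that $[v+G(n-1)][v+G(n+1)]>[v+G(n)]^2$.

If $j<j'$ are optimal for $n$, then $G(n+1)\ge\gamma_{j+1}G(n)$ and $G(n-1)\ge G(n)/\gamma_{j'}$. As $\gamma_{j+1}\ge\gamma_{j'}$, \eqref{Gconv} holds, which proves (a). In (b) we have $G(r+j)=c(j)F(r)$ and $G(r+j\pm1)\ge c(j)F(r\pm1)$, so \eqref{Gconv} holds for $n=r+j$. For (c), suppose that $j<j'$ are optimal for $r+j$ and $r+j'$ respectively. Comparing them with $j+1$ and $j'-1$ gives $\rho(r)\ge\gamma_{j+1}\ge\gamma_{j'}\ge\rho(r+1)$, so $r$ is not bent.
\end{proof}

\begin{thm}\label{thm:dense}
Let $\{a(j)\}$ be strictly increasing and strictly concave, and let $n_0\ge2$. There is an open dense set $U\subset(0,1)$ such that, for each $u\in U$ and all sufficiently large $t$, $K(n+1,t)<K(n,t)$ for some $n\ge n_0$. In particular, the set of $u\in[0,1]$ for which [B] holds is nowhere dense.
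\end{thm}

\begin{proof}
Let $U$ be the set of $u\in(0,1)$ for which some $r\ge n_0$ is not a remainder. By \eqref{J} and continuity, $U$ is open. Suppose that it misses an open interval $I$, so that every $r\ge n_0$ is a remainder for every $u\in I$. We produce a sequence that is an optimal chain for a whole interval of values of $u$, contradicting Lemma~\ref{lem:nochain}.

Suppose first that no $r\ge n_0$ is bent for any $u\in I$. By Lemma~\ref{lem:bent}(a), each $n\ge n_0$ has a unique optimal choice. The sets $\{u\in I: j\mbox{ is optimal for }n\}$, $1\le j\le n$, are disjoint, closed in $I$, and cover $I$. Hence the optimal choice does not depend on $u\in I$. As every $r\ge n_0$ is a remainder, we can start at $x_0=n_0$ and choose successively $x_i$ for which $x_i-x_{i-1}$ is optimal. This chain is optimal throughout $I$.

Otherwise, after shrinking $I$, some $x_0\ge n_0$ is bent for all $u\in I$. The sets $\{u\in I: j\mbox{ is optimal for }x_0+j\}$, $1\le j\le J(x_0)$, are closed in $I$ and cover $I$, and they are disjoint by Lemma~\ref{lem:bent}(c). So one of them, say that of $j_1$, is all of $I$. By Lemma~\ref{lem:bent}(b), $x_1=x_0+j_1$ is bent for all $u\in I$. Repeating this step, with no further shrinking, again gives a chain that is optimal throughout $I$. Hence $U$ is dense.

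Finally, let $u\in U$ and let $r\ge n_0$ fail to be a remainder. Then $N_{r+j}(j)<N(r+j)$ for $1\le j\le J(r)$, and these inequalities persist for all large $t$. Fix such a $t\ge1$. By \eqref{J}, the sequence $n-K(n,t)$, $n\ge1$, omits the value $r$ and takes each other value only finitely often. It starts at $0$, so for some $n$,
\[
n-K(n,t)<r<n+1-K(n+1,t).
\]
This gives $n>r\ge n_0$ and $K(n+1,t)\le n-r<K(n,t)$.
\end{proof}

\noindent{\bf Remark.} Let $a(j)=1-q^j$ with $0<q\le(\sqrt5-1)/2$. By Corollary~\ref{cor:geom} and Theorem~\ref{thm:dense}, the maximum of $K(n,t)-K(m,t)$ over all $t$ and all $n\le m$ is at most one for every $u$, and equals one for all $u$ in an open dense subset of $(0,1)$.

\end{document}
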